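# Minibatch Noise Counts: Sharper Conditional Mutual Information Bounds for Langevin Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghifam et al. (2020) bound the generalization error of Langevin dynamics by comparing the gradient difference of two candidate examples with the injected Gaussian noise, discounted by a hypothesis test along the trajectory. Later bounds for stochastic gradient Langevin dynamics also rely on the injected noise alone, even when the minibatch noise is far larger. We prove that the hypothesis-testing bound holds for minibatches with the *total* noise covariance in place of the injected one. The price is an explicit, dimension-free factor, which is close to one once the injected noise masks a single example. We make no Gaussian approximation and assume neither convexity nor smoothness. Consequently, the generalization error after $p$ epochs on $n$ examples is $O(\sqrt{p\,d_{\rm eff}/n})$, where $d_{\rm eff}$ is the average effective dimension of the training gradients. We give a matching lower bound, and examples on which earlier bounds lose a factor $n^{1/4-o(1)}$. The main tool is a dimension-free comparison between the Fisher information and the inverse covariance of a slightly smoothed sum. For full batches, we also show that the randomness of the sample caps the cost of each dominant gradient direction.

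## 1 Introduction

A learning algorithm receives $S=(Z_1,\dots,Z_n)\sim\mathcal D^{\otimes n}$, with $n\ge3$, and returns a parameter $W\in\mathbb R^d$. For a loss $\ell$ with values in $[0,1]$ and a fresh example $Z\sim\mathcal D$, its expected generalization error is
$$\mathrm{EGE}=\mathbb E\Big[\ell(Z,W)-\frac1n\sum_{i=1}^n\ell(Z_i,W)\Big].$$
We study the output $W=W_T$ of stochastic gradient Langevin dynamics (SGLD) on a surrogate loss $\tilde\ell$:
$$W_{t+1}=W_t-\frac{\eta_t}{b}\sum_{i\in B_t}\nabla\tilde\ell(Z_i,W_t)+\sqrt{2\eta_t/\beta_t}\;\varepsilon_t. \tag{1}$$
The batches $B_t$ are uniform $b$-subsets of $[n]$ and the $\varepsilon_t$ are standard Gaussian vectors. These variables, $W_0$ and $S$ are mutually independent. The case $b=n$ is Langevin dynamics (LD). We write
$$\tau_t=2/(\beta_t\eta_t)$$
for the variance of the injected noise on the scale of the gradient.

Information-theoretic bounds on EGE begin with Russo and Zou [18] and Xu and Raginsky [22], and were applied to (1) by Pensia et al. [16]. Bu et al. [6] localized them to individual examples, Negrea et al. [15] introduced data-dependent priors, and Steinke and Zakynthinou [19] introduced conditional mutual information (CMI). See Lu et al. [12] for a recent unification.

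Haghifam et al. [8] combine these ideas. Draw $J$ uniformly from $[n]$, and draw two independent candidates $Z_{1,J},Z_{2,J}\sim\mathcal D$. A uniform $U\in\{1,2\}$ selects $Z_J=Z_{U,J}$. Put
$$\mathcal G=\sigma\big(J,(Z_i)_{i\ne J},Z_{1,J},Z_{2,J}\big),\qquad \mathcal F_t=\mathcal G\vee\sigma(W_0,\dots,W_t).$$
The *two-sample incoherence* is $\zeta_t=\nabla\tilde\ell(Z_{1,J},W_t)-\nabla\tilde\ell(Z_{2,J},W_t)$. A *test* is a sequence of $\mathcal F_t$-measurable variables $\theta_t\in[0,1]$, read as beliefs that $U=1$. In [8] they are functions of the log-likelihood ratio.

**Theorem 1.1** ([8, Thm. 4.2]). *For LD,*
$$\mathrm{EGE}\le\frac1n\,\mathbb E\sqrt{\sum_{t=0}^{T-1}\mathbb E^{\mathcal G,U}\Big[\frac{\|\zeta_t\|^2}{\tau_t}\big(\mathbb 1\{U=1\}-\theta_t\big)^2\Big]}.$$

Rodríguez-Gálvez et al. [17] extend this theorem to SGLD by revealing the batches to the prior, which costs a factor of order $\sqrt{n/b}$ over several epochs. Following Mou et al. [14] and Li et al. [10], Banerjee et al. [3] keep the factor $1/n$ for small steps, without the test. Wang et al. [20] give bounds in terms of the gradient variance. All of these results divide a gradient quantity by $\tau_t$.

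The other members of a batch also obscure the contribution of $Z_J$. If their noise were Gaussian with covariance $C_t$, one could replace $\|\zeta_t\|^2/\tau_t$ by $\zeta_t^\top(\tau_tI+C_t)^{-1}\zeta_t$. Analyses such as that of Wang and Mao [21] adopt a Gaussian model for this noise. The true noise is discrete, and $d$ may far exceed $b$, so the model is not justified by a central limit theorem. We prove that the replacement is nevertheless valid.

### 1.1 Contributions

1. We show that a sum of independent small vectors, after Gaussian smoothing, has nearly the Fisher information matrix of a Gaussian with the same covariance, in every dimension (Theorem 2.1).
2. We extend Theorem 1.1 to all batch sizes, with the incoherence measured against the injected and minibatch noise together (Theorem 4.1). This is our main result.
3. We deduce a bound in terms of the effective dimension of the training gradients, show that it is tight, and separate it polynomially from earlier bounds (Section 4.2).
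4. For LD, we replace the accumulated incoherence by a truncated spectral sum, up to a second-order term (Theorem 4.7).

### 1.2 Notation from Probability and Information Theory

We write $\mathbb E^{\mathcal H}$ for conditional expectation and $Qf=\int f\,dQ$. Relative entropy and total variation are denoted $\mathrm{KL}$ and $\mathrm{TV}$. For a positive semidefinite matrix $A$, let $\|v\|_A^2=v^\top Av$, and let $\preceq$ denote the semidefinite order. The empirical covariance of a list of vectors is the covariance of a uniformly chosen entry. The Fisher information matrix of a random vector $X$ with density $p$ is $\mathcal I(X)=\int\nabla p\,\nabla p^\top/p$.

## 2 Connections between Fisher Information and Covariance

The Cramér–Rao inequality gives $\mathcal I(X)\succeq\mathrm{Cov}(X)^{-1}$. Our first result reverses it for smoothed sums, in a form that tolerates a small shift. The proof is in Appendix A.

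**Theorem 2.1.** *Let $0<\lambda\le1$. Let $V_1,\dots,V_m$ be independent random vectors in $\mathbb R^d$, each supported on a set of diameter at most $\lambda$. Let $\xi\sim\mathcal N(0,I)$ be independent of them, and put*
$$X=\sum_iV_i+\xi,\qquad \Sigma=\sum_i\mathrm{Cov}(V_i),\qquad \kappa=e^{17\lambda^2/4}\big(1+\sqrt m\,e^{-16/\lambda^2}\big)^2.$$
*For bounded measurable $f$, let $h(y)=\mathbb Ef(X+y)$. Then*
$$\|\nabla h(y)\|_{I+\Sigma}^2\le\kappa\,\mathrm{Var}f(X)\qquad\text{whenever }\|y\|\le\lambda. \tag{2}$$
*In particular, $(I+\Sigma)^{-1}\preceq\mathcal I(X)\preceq\kappa\,(I+\Sigma)^{-1}$.*

**Remark 2.2.** The dependence of $\kappa$ on $m$ is necessary. Let the $V_i$ be uniform on $\{0,\lambda\}\subset\mathbb R$, and take $f(x)=\sin(2\pi x/\lambda)$. Then $h'(0)=(2\pi/\lambda)e^{-2\pi^2/\lambda^2}$ and $\Sigma=m\lambda^2/4$. Any constant in (2) is therefore at least $\pi^2m\,e^{-4\pi^2/\lambda^2}$. So $\lambda^2\asymp1/\log m$ is the correct threshold for a bounded constant.

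**Remark 2.3.** Johnson and Barron [9] and Artstein et al. [2] obtain convergence rates for the Fisher information of sums under a Poincaré inequality, which discrete summands do not satisfy. Like [9], we project onto additive functions. The lattice obstruction in Remark 2.2 is familiar from smoothed local limit theorems [5] and from the smoothing parameter of a lattice [13]. As in [13], we control it by Poisson summation.

## 3 Individual-Sample Bounds with Mixture Priors

Let $Q^u$ be the law of the trajectory given $\mathcal G$ and $U=u$. We start from the following form of [8, Thm. 3.7]. The results of this section are proved in Appendix B.

**Lemma 3.1.** *For every $\mathcal G$-measurable law $P$ on trajectories,*
$$|\mathrm{EGE}|\le\mathbb E\,\mathrm{TV}(Q^1,Q^2)\le\mathbb E\sqrt{2\,\mathrm{KL}(Q^U\|P)}.$$

When the batch is hidden, a step of (1) is a mixture of $\binom nb$ Gaussians, and its divergence from a prior has no useful closed form. The next lemma reduces this divergence to a variance inequality of the type (2), while preserving the constant in Theorem 1.1.

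**Lemma 3.2.** *Let $\mu_1,\mu_2$ be probability measures with positive densities, and let $P_\theta=\theta\mu_1+(1-\theta)\mu_2$. Suppose that*
$$(\mu_1f-\mu_2f)^2\le F\,\mathrm{Var}_{P_\theta}f$$
*for all bounded measurable $f$ and all $\theta\in(0,1)$. Then, for $u\in\{1,2\}$ and $\theta\in[0,1]$,*
$$\mathrm{KL}(\mu_u\|P_\theta)\le\tfrac12F\,(\mathbb 1\{u=1\}-\theta)^2.$$

## 4 Generalization Bounds for Langevin Algorithms

The proofs for this section are in Appendix C. Throughout, $\nabla\tilde\ell$ need only be a measurable vector field.

### 4.1 Hypothesis Testing against the Total Noise

Let $\Sigma_t^J$ be the empirical covariance of the $n-1$ gradients $\nabla\tilde\ell(Z_i,W_t)$, $i\ne J$. Define
$$C_t=\frac{b-1}{b^2}\Big(1-\frac1{\lfloor n/b\rfloor}\Big)\Sigma_t^J.$$
This is a leave-one-out version of the covariance of the minibatch gradient. When $b$ divides $n$, the coefficient is $(1-\frac1b)(\frac1b-\frac1n)$.

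Let $\Delta_t$ be the diameter of the set formed by these $n-1$ gradients and the two candidate gradients. Put
$$\lambda_t=\frac{\Delta_t}{b\sqrt{\tau_t}},\qquad \kappa_t=e^{5\lambda_t^2}\big(1+\sqrt b\,e^{-16/\lambda_t^2}\big)^2.$$
Thus $\lambda_t$ is the largest effect of exchanging one member of the batch, in units of the injected noise. All these quantities are $\mathcal F_t$-measurable.

**The prior.** At each step the prior uses one of two kernels. The first is the $\theta_t$-mixture of the two true transition kernels, with the batch hidden. The second, as in [8], performs the update with the gradient at index $J$ replaced by the $\theta_t$-average of the candidate gradients. The prior selects the kernel with the smaller cost in (3).

**Theorem 4.1** (Generalization bound for SGLD). *Let $1\le b\le n$, and define*
$$D_t=\min\Big\{\kappa_t\,\zeta_t^\top(\tau_tI+C_t)^{-1}\zeta_t,\ \ \frac nb\,\frac{\|\zeta_t\|^2}{\tau_t}\Big\}, \tag{3}$$
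*where the first entry is omitted unless $0<\lambda_t\le1$. For every test $(\theta_t)$,*
$$|\mathrm{EGE}|\le\frac1n\,\mathbb E\sqrt{\sum_{t=0}^{T-1}\mathbb E^{\mathcal G,U}\Big[D_t\big(\mathbb 1\{U=1\}-\theta_t\big)^2\Big]}.$$

**Remark 4.2.** For $b=n$ we have $D_t=\|\zeta_t\|^2/\tau_t$, which recovers Theorem 1.1 with its constant. In general, $\kappa_t\to1$ when $\lambda_t^2\log(2b)\to0$. The lattice correction is numerically small: $\sqrt b\,e^{-16/\lambda_t^2}<0.002$ whenever $\lambda_t\le1$ and $b\le10^8$. Some injected noise is still required, so the theorem does not cover plain SGD.

**Remark 4.3.** Banerjee et al. [3] obtain a bound of order
$$\frac1n\,\mathbb E\sqrt{\sum_t\mathbb E^{\mathcal G,U}\|\zeta_t\|^2/\tau_t} \tag{4}$$
for $b\le n/2$ and $\tau_t\ge8\Delta_t^2$, that is, for $\lambda_t^2\le1/(8b^2)$. The privacy analysis of Abadi et al. [1] gives a worst-case version of this rate for constant $\lambda_t$. For bounded losses and Gaussian noise, Theorem 4.1 recovers (4) whenever $\kappa_t=O(1)$. It also retains the test, and it discounts every direction in which $C_t$ exceeds $\tau_t$. While $\kappa_t$ stays bounded, this discount can reduce a summand by a factor of order $b/\log b$.

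### 4.2 Effective Dimension and a Matching Lower Bound

Let $\Sigma_t$ be the empirical covariance of all $n$ training gradients at $W_t$. Its effective dimension is
$$d_t=\mathrm{tr}\big[\Sigma_t(\Sigma_t+b\tau_tI)^{-1}\big]\le\min\Big\{\mathrm{rank}\,\Sigma_t,\ \frac{\mathrm{tr}\,\Sigma_t}{b\tau_t}\Big\}.$$
The held-out gradient in $\zeta_t$ may point outside the span of the training gradients, so $d_t$ does not control $D_t$ directly. The Bayes test overcomes this difficulty.

**Corollary 4.4.** *Let $2\le b\le n/2$, and suppose that $\lambda_t^2\le\min\{1/5,\,32/\log b\}$ almost surely for every $t$. Then*
$$|\mathrm{EGE}|\le\frac{10}{n}\sqrt{b\sum_{t=0}^{T-1}\mathbb E\,d_t}=10\sqrt{\frac{p\,d_{\rm eff}}{n}},$$
*where $p=bT/n$ is the number of epochs and $d_{\rm eff}=\frac1T\sum_t\mathbb E\,d_t$.*

The dominant gradient subspace may change at every step and may depend on the data through the trajectory. The next result shows that the rate is attained by the last iterate.

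**Theorem 4.5.** *Fix $2\le b\le n/2$, integers $r,T\ge1$, a number $\lambda\in(0,1]$, and constant $\eta,\beta>0$. Put $\bar d=rb/(b+4r/\lambda^2)$. There exist a data distribution, a piecewise quadratic surrogate, an initialization and a $[0,1]$-valued loss such that $\lambda_t\le\lambda$ and $d_t\le\bar d$ for all $t$, and*
$$\mathrm{EGE}\ge\frac1{21}\min\Big\{1,\frac{\sqrt{bT\bar d}}{n}\Big\}.$$

**Remark 4.6.** In this construction take $r=1$, $n=b^2$ and $\lambda^2=1/\log n$, with $n$ large. Then $\bar d\asymp1$, and the two preceding results give
$$\mathrm{EGE}\asymp\min\big\{1,\sqrt T\,n^{-3/4}\big\}.$$
The earlier approaches behave as follows on the same instance.

- We have $\mathbb E\|\zeta_t\|^2/\tau_t\asymp b^2\lambda^2$, so (4) has order $\sqrt{T/(n\log n)}$, even if its step-size condition is waived.
- The stepwise Gaussian-capacity argument of [16] charges $\frac12\log(1+b\lambda^2/4)$ per step, even when it uses the full gradient covariance. It gives order $\sqrt{T\log n/n}$.
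- Revealing the batches, as in [17], gives a bound of constant order by $T=n$. The candidates then differ in about $\sqrt n/2$ steps that use index $J$, and each has squared signal-to-noise ratio $\lambda^2$.

At $T=n$ the gain over each of these is at least of order $n^{1/4}/\sqrt{\log n}$. Our bound tends to zero for all $T=o(n^{3/2})$, whereas none of these does beyond $T\asymp n\log n$.

Two other lines of work are related. Blanc [4] shows that subsampling noise suffices for adaptive queries with few possible answers, at a cost that grows with the number of answers. Harel et al. [7] obtain bounds that are uniform in time for processes with a Gibbs stationary law. Our bounds may grow with time, but they apply to (1) without such a law.

### 4.3 The Full-Batch Case

When $b=n$ there is no minibatch noise. The other $n-1$ examples are still random, and conditioning on $\mathcal G$ discards that randomness. Part of it can be recovered.

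Assume $\|\nabla\tilde\ell(z,w)-\nabla\tilde\ell(z',w)\|\le\Delta$ for all $z,z',w$, and let $\bar g(z,w)=\nabla\tilde\ell(z,w)-\mathbb E\nabla\tilde\ell(Z,w)$. Let $(W_t^\circ)$ be LD with the gradient of the first example replaced by the population gradient. Define
$$K(z,z')=\sum_{t=0}^{T-1}\frac{\mathbb E\langle\bar g(z,W_t^\circ),\bar g(z',W_t^\circ)\rangle}{n^2\tau_t},\qquad \Gamma^2=\sum_{t=0}^{T-1}\frac{\Delta^2}{n^2\tau_t}.$$
Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $K$ on $L^2(\mathcal D)$. Their sum is at most $\Gamma^2/2$.

**Theorem 4.7.** *For LD and every integer $r\ge0$,*
$$|\mathrm{EGE}|\le\frac12\Big(\sqrt{\frac rn}+\sqrt{\sum\nolimits_{j>r}\nu_j}+\sqrt{e^{\Gamma^2}-1-\Gamma^2}\Big).$$

**Remark 4.8.** Under the same assumption, Theorem 1.1 with $\theta_t=1/2$ gives $\Gamma/2$. For $\Gamma\le1$, Theorem 4.7 gives $\Gamma/\sqrt8+O(\Gamma^2)$, and it gives $O(\sqrt{r/n}+\Gamma^2)$ if $K$ has rank $r$.

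No choice of test in Theorem 1.1 achieves the latter rate. Take $Z$ uniform on $\{\pm1\}$ and $\tilde\ell(z,w)=zw+H(w)$, with any differentiable $H$. Then $K$ has rank one, while the bound of Theorem 1.1 is at least $\mathbb E\,\mathrm{TV}(Q^1,Q^2)\asymp\Gamma$. At $\Gamma=n^{-1/4}$, our bound has order $n^{-1/2}$ and that of Theorem 1.1 has order at least $n^{-1/4}$.

## A Proofs of Section 2

Let $\gamma$ be the standard Gaussian density. We first bound a derivative of a smoothed function by a finite difference.

**Lemma A.1.** *Let $\varphi$ be bounded and measurable, and let $\|a\|\le\lambda\le1$. For every $w$,*
$$|\langle a,\nabla(\varphi*\gamma)(w)\rangle|\le e^{\lambda^2/8}\,\mathbb E\big|\varphi(w+\xi+\tfrac a2)-\varphi(w+\xi-\tfrac a2)\big|+e^{-16/\lambda^2}\,\mathbb E|\varphi(w+\xi)|.$$

*Proof.* Assume $\delta=\|a\|>0$. We construct functions $\rho,R$ such that
$$-\langle a,\nabla\gamma(x)\rangle=\rho(x-\tfrac a2)-\rho(x+\tfrac a2)+R(x),\qquad 0\le\rho\le e^{\delta^2/8}\gamma,\qquad |R|\le e^{-16/\delta^2}\gamma. \tag{5}$$
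Integrating (5) against $\varphi(w+x)$ then proves the lemma. The Gaussian density factorizes along $a$ and its orthogonal complement, so it suffices to treat $d=1$ and $a=\delta$.

Set
$$\rho(x)=-\delta\sum_{j\ge0}\gamma'\big(|x|+(j+\tfrac12)\delta\big).$$
For $u>0$,
$$\gamma(u-\tfrac\delta2)-\gamma(u+\tfrac\delta2)=2e^{-\delta^2/8}\gamma(u)\sinh(u\delta/2)\ge-e^{-\delta^2/8}\delta\gamma'(u)\ge0.$$
Summing over $u=|x|+(j+\frac12)\delta$ telescopes and gives $0\le\rho\le e^{\delta^2/8}\gamma$.

Define $R$ by the identity in (5). For $|x|\ge\delta/2$, the series in $\rho(x-\delta/2)-\rho(x+\delta/2)$ cancel except for the term $-\delta\gamma'(x)$, so $R(x)=0$. For $|x|<\delta/2$, oddness of $\gamma'$ gives
$$R(x)=-\delta\sum_{j\in\mathbb Z}\gamma'(x+j\delta).$$
By Poisson summation,
$$\delta\sum_{j\in\mathbb Z}\gamma(x+j\delta)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/\delta^2}\cos(2\pi jx/\delta).$$
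Differentiating and using $\delta\le1$, we obtain
$$|R(x)|\le\frac{4\pi}\delta\sum_{j\ge1}je^{-2\pi^2j^2/\delta^2}\le\frac{12.6}{\delta}e^{-2\pi^2/\delta^2}.$$
Since $\gamma\ge0.35$ on $[-\frac12,\frac12]$, we have $|R|/\gamma\le(36/\delta)e^{-2\pi^2/\delta^2}$. The function $s\mapsto36s\,e^{-(2\pi^2-16)s^2}$ decreases on $[1,\infty)$ and is less than one at $s=1$. Hence $|R|/\gamma\le e^{-16/\delta^2}$. ∎

*Proof of Theorem 2.1.* We may assume $\mathbb Ef(X)=0$. Write $\mu=\nabla h(y)$ and
$$F(x)=\mathbb Ef\Big(\sum_jV_j+x\Big),\qquad \varphi_i(x)=\mathbb Ef\Big(\sum_{j\ne i}V_j+x\Big).$$
Then $\mathrm{Var}f(X)=s_0+s_1$, where $s_0=\mathbb EF(\xi)^2$ and $s_1=\mathbb E\,\mathrm{Var}(f(X)\mid\xi)$.

*The Gaussian part.* For a unit vector $u$,
$$\langle\mu,u\rangle=\mathbb E\big[F(\xi)\,\langle u,\xi-y\rangle\,e^{\langle y,\xi\rangle-\|y\|^2/2}\big].$$
The factor multiplying $F(\xi)$ has second moment $e^{\|y\|^2}(1+\langle u,y\rangle^2)\le e^{2\lambda^2}$. Therefore
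$$\|\mu\|^2\le e^{2\lambda^2}s_0. \tag{6}$$

*The summands.* Let $V_i'$ be an independent copy of $V_i$. Given $\xi$, the variables $\varphi_i(V_i+\xi)-F(\xi)$ are the projections of $f(X)-F(\xi)$ onto mutually orthogonal subspaces, namely the centered functions of each $V_i$. Bessel's and Jensen's inequalities give
$$\sum_i\tfrac12\mathbb E\big(\varphi_i(V_i+\xi)-\varphi_i(V_i'+\xi)\big)^2\le s_1,\qquad \mathbb E\varphi_i(V_i+\xi)^2\le s_0+s_1. \tag{7}$$

Fix $v,v'$ in the support of $V_i$. We have $\mu=\mathbb E\nabla(\varphi_i*\gamma)(V_i+y)$. Apply Lemma A.1 with $a=v-v'$ and $w=V_i+y$. The point $w$ is within $2\lambda$ of both $v$ and $(v+v')/2$. A Gaussian change of measure and Cauchy–Schwarz give $\mathbb E|\psi(\xi+z)|\le e^{\|z\|^2/2}\|\psi(\xi)\|_{L^2}$ for any $\psi$ and $z$. Thus
$$|\langle\mu,v-v'\rangle|\le e^{17\lambda^2/8}\Big(\|\varphi_i(v+\xi)-\varphi_i(v'+\xi)\|_{L^2}+e^{-16/\lambda^2}\|\varphi_i(v+\xi)\|_{L^2}\Big).$$
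Now $\|\mu\|_\Sigma^2=\sum_i\frac12\mathbb E\langle\mu,V_i-V_i'\rangle^2$. With $\epsilon=\sqrt m\,e^{-16/\lambda^2}$, Minkowski's inequality and (7) yield
$$\|\mu\|_\Sigma\le e^{17\lambda^2/8}\big(\sqrt{s_1}+\epsilon\sqrt{s_0+s_1}\big).$$
Squaring and adding (6) gives $\|\mu\|^2_{I+\Sigma}\le e^{17\lambda^2/4}(1+\epsilon)^2(s_0+s_1)$, which is (2).

*The Fisher information.* If $p$ is the density of $X$, then $\nabla h(0)=-\mathbb E[f(X)\nabla\log p(X)]$. By $L^2$ duality and (2),
$$v^\top\mathcal I(X)v=\sup_f\frac{\langle v,\nabla h(0)\rangle^2}{\mathrm{Var}f(X)}\le\kappa\,\|v\|^2_{(I+\Sigma)^{-1}}.$$
The lower bound is the Cramér–Rao inequality. ∎

## B Proofs of Section 3

*Proof of Lemma 3.1.* Let $\psi=\ell(Z_{2,J},W_T)-\ell(Z_{1,J},W_T)$, viewed given $\mathcal G$ as a function of the trajectory. Then $|\psi|\le1$ and $\mathrm{EGE}=\frac12\mathbb E[Q^1\psi-Q^2\psi]$, which gives the first inequality. By the triangle inequality,
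$$\mathbb E\,\mathrm{TV}(Q^1,Q^2)\le\mathbb E\big[\mathrm{TV}(Q^1,P)+\mathrm{TV}(Q^2,P)\big]=2\,\mathbb E\,\mathrm{TV}(Q^U,P).$$
Pinsker's inequality completes the proof. ∎

*Proof of Lemma 3.2.* Let $p_s$ be the density of $P_s$, and let $\dot p$ be the density of $\mu_1-\mu_2$. For $s\in(0,1)$, the function $f=\dot p/p_s$ is bounded. Both $\mu_1f-\mu_2f$ and $\mathrm{Var}_{P_s}f$ equal $\int\dot p^2/p_s$, so this integral is at most $F$.

For $a=\mathbb 1\{u=1\}$, Taylor's formula gives, pointwise,
$$p_a\log\frac{p_a}{p_\theta}-p_a+p_\theta=\int_\theta^a(a-s)\frac{\dot p^2}{p_s}\,ds.$$
Integrate over the underlying space and apply Tonelli's theorem. ∎

## C Proofs of Section 4

The members of a batch are dependent. We make them conditionally independent by drawing one member from each of several random disjoint groups. The next lemma then removes the groups from the bound.

**Lemma C.1.** *Let $x_1,\dots,x_N$, with $N\ge2$, have diameter at most $\lambda$ and empirical covariance $\Sigma_x$. Let $G_1,\dots,G_m$ be uniformly random disjoint $k$-subsets of $[N]$, where $mk\le N$. Let $A_l$ be the empirical covariance of $(x_i)_{i\in G_l}$, and put $\hat\Sigma=\sum_lA_l$. For every $v$,*
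$$\mathbb E\|v\|^2_{(I+\hat\Sigma)^{-1}}\le\big(1+\tfrac{\lambda^2}2\big)\,v^\top\big(I+m(1-\tfrac1k)\Sigma_x\big)^{-1}v.$$

*Proof.* The case $m=0$ is trivial. From $A_l=\frac1{2k^2}\sum_{i,j\in G_l}(x_i-x_j)(x_i-x_j)^\top$ we get
$$\bar\Sigma:=\mathbb E\hat\Sigma=m\big(1-\tfrac1k\big)\tfrac N{N-1}\Sigma_x\succeq m\big(1-\tfrac1k\big)\Sigma_x.$$
Put $z=(I+\bar\Sigma)^{-1}v$ and $e=(\bar\Sigma-\hat\Sigma)z$. Then $v=(I+\hat\Sigma)z+e$ and $\mathbb Ee=0$. Expanding the quadratic form gives
$$\mathbb E\|v\|^2_{(I+\hat\Sigma)^{-1}}\le\|z\|^2_{I+\bar\Sigma}+\mathbb E\|e\|^2. \tag{8}$$

If $m\ge2$, then $(G_1,G_2)$ is a uniform directed edge of the Kneser graph on the $k$-subsets of $[N]$. The eigenvalues of this graph are $(-1)^j\binom{N-k-j}{k-j}$ for $0\le j\le k$, with $j=0$ corresponding to the constants [11]. For $j\ge1$, their absolute values are at most $k/(N-k)$ times the degree. Hence every real function $\phi$ satisfies
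$$\mathrm{Cov}(\phi(G_1),\phi(G_2))\le\frac k{N-k}\mathrm{Var}\,\phi(G_1)\le\frac{\mathrm{Var}\,\phi(G_1)}{m-1}.$$
It follows that $\mathrm{Var}\sum_l\phi(G_l)\le2m\,\mathbb E\phi(G_1)^2$, and this also holds for $m=1$.

Apply this to each coordinate of $A_lz$. The diameter bound implies $0\preceq A_l\preceq(\lambda^2/4)I$, so
$$\mathbb E\|e\|^2\le2m\,\mathbb E\|A_1z\|^2\le\tfrac{\lambda^2}2\|z\|_{\bar\Sigma}^2.$$
Substitute this in (8) and use $\|z\|^2_{I+\bar\Sigma}=\|v\|^2_{(I+\bar\Sigma)^{-1}}$. ∎

*Proof of Theorem 4.1.* Condition on $\mathcal F_t$ and drop the index $t$ from $\tau,\lambda,\zeta,C$. Define
$$x_i=\frac{\nabla\tilde\ell(Z_i,W_t)}{b\sqrt\tau}\quad(i\ne J),\qquad x^{(u)}=\frac{\nabla\tilde\ell(Z_{u,J},W_t)}{b\sqrt\tau},\qquad v=x^{(1)}-x^{(2)}=\frac{\zeta}{b\sqrt\tau}.$$
The points $x_i,x^{(1)},x^{(2)}$ form a set of diameter $\lambda$. Let $\mu_u$ be the law of $(W_t-W_{t+1})/(\eta_t\sqrt\tau)$ given $U=u$. It is the law of $\sum_{i\in B_t}x_i+\xi$ with $x_J=x^{(u)}$.

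*The mixture kernel.* Suppose $0<\lambda\le1$. Fix $\theta\in(0,1)$, and put $k=\lfloor n/b\rfloor$ and $m=b-1$. Draw uniformly random disjoint $k$-subsets $G_1,\dots,G_m$ of $[n]\setminus\{J\}$. The number of unused indices other than $J$ is $(n-bk)+(k-1)$, which is positive if $b<n$. Given the groups, draw independently:

- $V_l=x_i$ with $i$ uniform in $G_l$, for $l=1,\dots,m$;
- $V_0$, equal to $x^{(1)}$ with probability $\theta b/n$, to $x^{(2)}$ with probability $(1-\theta)b/n$, and otherwise to $x_i$ for a uniform unused index $i\ne J$.

By symmetry among the indices other than $J$, the vector $X=V_0+\sum_{l\ge1}V_l+\xi$ has law $P_\theta=\theta\mu_1+(1-\theta)\mu_2$.

Let $\mathcal H$ be generated by the groups and $V_0$. For bounded $f$, put $h(y)=\mathbb E^{\mathcal H}f(X+y)$. Batches that omit $J$ contribute equally to $\mu_1$ and $\mu_2$, so
$$\mu_1f-\mu_2f=\frac bn\,\mathbb E\big[h(x^{(1)}-V_0)-h(x^{(2)}-V_0)\big].$$
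The segment between the two arguments of $h$ lies in the ball of radius $\lambda$ about the origin. Given $\mathcal H$, the vectors $V_1,\dots,V_m$ are independent, and their total covariance is the matrix $\hat\Sigma$ of Lemma C.1. Apply Theorem 2.1 conditionally to $f(V_0+\cdot)$, with its constant $\kappa$, and integrate along the segment:
$$|h(x^{(1)}-V_0)-h(x^{(2)}-V_0)|\le\|v\|_{(I+\hat\Sigma)^{-1}}\sqrt{\kappa\,\mathrm{Var}(f(X)\mid\mathcal H)}.$$

We have $m(1-1/k)\Sigma_x=C/\tau$ and $\kappa(1+\lambda^2/2)\le\kappa_t$. Cauchy–Schwarz, the law of total variance and Lemma C.1 give
$$(\mu_1f-\mu_2f)^2\le\frac{b^2}{n^2}\,\kappa_t\,\|v\|^2_{(I+C/\tau)^{-1}}\mathrm{Var}_{P_\theta}f=\frac{\kappa_t}{n^2}\,\zeta^\top(\tau I+C)^{-1}\zeta\;\mathrm{Var}_{P_\theta}f.$$
This holds for every $\theta\in(0,1)$. By Lemma 3.2,
$$\mathrm{KL}(\mu_u\|P_{\theta_t})\le\frac{\kappa_t\,\zeta^\top(\tau I+C)^{-1}\zeta}{2n^2}\,(\mathbb 1\{u=1\}-\theta_t)^2. \tag{9}$$

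*The averaged-gradient kernel.* For arbitrary $\lambda$, let $P'$ be the law of $\sum_{i\in B_t}x_i+\xi$ with $x_J=\theta_tx^{(1)}+(1-\theta_t)x^{(2)}$. Joint convexity of KL over the batch and the formula for Gaussians give
$$\mathrm{KL}(\mu_u\|P')\le\frac bn\cdot\frac{\|v\|^2}2(\mathbb 1\{u=1\}-\theta_t)^2=\frac{1}{2n^2}\cdot\frac nb\frac{\|\zeta\|^2}{\tau}(\mathbb 1\{u=1\}-\theta_t)^2. \tag{10}$$

*Summing over steps.* The choice of the smaller entry in (3) is $\mathcal F_t$-measurable. Starting from the law of $W_0$ and using the corresponding kernels therefore defines a $\mathcal G$-measurable prior $P$. By the chain rule, (9) and (10),
$$\mathrm{KL}(Q^U\|P)\le\frac1{2n^2}\sum_t\mathbb E^{\mathcal G,U}\big[D_t(\mathbb 1\{U=1\}-\theta_t)^2\big].$$
Lemma 3.1 completes the proof. ∎

*Proof of Corollary 4.4.* Write $M_t=\tau_tI+C_t$. The assumption gives $D_t\le4e\,\|\zeta_t\|^2_{M_t^{-1}}$. Take $\theta_t=\mathbb P(U=1\mid\mathcal F_t)$. By Theorem 4.1 and Jensen's inequality,
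$$\mathrm{EGE}^2\le\frac{4e}{n^2}\sum_t\mathbb E\big[\theta_t(1-\theta_t)\|\zeta_t\|^2_{M_t^{-1}}\big]. \tag{11}$$

Fix $t$. Let $g_i=\nabla\tilde\ell(Z_i,W_t)$, let $\hat g$ be their mean, and let $\hat g^j$ be the mean with $g_j$ omitted. Given $\mathcal F_t$, the vector $g_J$ has covariance $\theta_t(1-\theta_t)\zeta_t\zeta_t^\top$, while $M_t$ and $\hat g^J$ are known. The conditional mean minimizes quadratic error, so
$$\theta_t(1-\theta_t)\|\zeta_t\|^2_{M_t^{-1}}\le\mathbb E^{\mathcal F_t}\|g_J-\hat g^J\|^2_{M_t^{-1}}.$$

Next,
$$\Sigma_t=\tfrac{n-1}n\Sigma_t^J+\tfrac{n-1}{n^2}(g_J-\hat g^J)(g_J-\hat g^J)^\top\preceq\Sigma_t^J+\tfrac{\Delta_t^2}nI.$$
Since $2\le b\le n/2$, we have $C_t\succeq\Sigma_t^J/(4b)$ and $\Delta_t^2/(4bn)=\lambda_t^2\tau_tb/(4n)\le\tau_t/8$. Hence
$$M_t\succeq\frac{\Sigma_t+b\tau_tI}{4b}.$$

Finally, $g_J-\hat g^J=\frac n{n-1}(g_J-\hat g)$, the index $J$ is independent of $(S,W_t)$, and $n\ge4$. The $t$-th expectation in (11) is thus at most
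$$4b\Big(\frac n{n-1}\Big)^2\mathbb E\,d_t\le8b\,\mathbb E\,d_t.$$
The claim follows because $32e<100$. ∎

*Proof of Theorem 4.5.* Put $\Delta=\lambda b\sqrt\tau$ and $s=2\sqrt r/\lambda$. Let $z=(z_0,\dots,z_{T-1})$ be uniform on $(\{\pm1\}^r)^T$, and write $Z_i[t]$ for block $t$ of $Z_i$.

*The surrogate.* The parameter is $w=(c,x_0,\dots,x_{T-1})\in\mathbb R\times(\mathbb R^r)^T$, and $W_0=0$. The coordinate $c$ acts as a clock. Let $\Lambda,A$ be large. On the slab $c/\Lambda\in[t-\frac12,t+\frac12)$, for $0\le t<T$, set
$$\tilde\ell(z,w)=-\frac{\Delta}{2\sqrt r}\langle z_t,x_t\rangle+\frac1\eta\Big(-\Lambda c+\frac12\|x_t\|^2-\frac{A-1}2\|x_{t-1}\|^2\Big),$$
omitting the last term when $t=0$. Set $\tilde\ell=0$ elsewhere. Gradients are taken piece by piece, and the iterates almost surely avoid the boundaries.

At every $w$ the gradients have diameter at most $\Delta$, so $\lambda_t\le\lambda$. Their empirical covariance has rank at most $r$ and trace at most $\Delta^2/4$. By concavity,
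$$d_t\le r\,\frac{\Delta^2/(4r)}{\Delta^2/(4r)+b\tau}=\frac{rb}{b+s^2}=\bar d.$$

As $\Lambda\to\infty$, with probability tending to one, $W_t$ lies in slab $t$ for every $t<T$. On this event, step $t$ resets $x_t$ to $\frac{\eta\Delta}{2\sqrt r\,b}Y_t$, where
$$Y_t=\sum_{i\in B_t}Z_i[t]+s\,\xi_t$$
and $\xi_t$ is block $t$ of $\varepsilon_t$. The next step, if there is one, multiplies this block by $A$. All other later changes to it are additive noise that does not depend on $A$. Rescaling the blocks of $W_T$ therefore gives estimates $\hat Y_t(W_T)$ that converge in probability to $Y_t$ as $\Lambda,A\to\infty$.

*The loss.* Let $\psi(x)=\max\{-1,\min\{1,x/3\}\}$ and
$$H(z)=\frac{\sum_t\langle z_t,Y_t\rangle}{\sqrt{Tr(b+s^2)}}.$$
We first analyze the loss $(1-\psi(H(z)))/2$. For a fresh $Z$, symmetry gives $\mathbb E\psi(H(Z))=0$.

For a training example, write $H(Z_i)=H_0+a$, where $a$ collects the inner products of $Z_i$ with itself. Then $a=\alpha N_i$, with $N_i\sim\mathrm{Bin}(T,b/n)$ and
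$$\alpha=\sqrt{\frac r{T(b+s^2)}}\le\frac12.$$
Given the batches, $a$ is fixed and $H_0$ is symmetric with variance at most one. So $|H_0|\le2$ with conditional probability at least $3/4$. Since $\psi$ is odd and nondecreasing,
$$\mathbb E\psi(H(Z_i))=\mathbb E[\psi(H_0+a)-\psi(H_0)]\ge\tfrac14\mathbb E\min\{a,1\}.$$

Put $\varrho=\mathbb Ea=\sqrt{bT\bar d}/n$. Then $\mathbb Ea^2\le\varrho^2+\alpha\varrho$, and Cauchy–Schwarz gives
$$\mathbb E\min\{a,1\}\ge\mathbb E\frac a{1+a}\ge\frac{\varrho^2}{\mathbb E[a(1+a)]}\ge\frac\varrho{1+\alpha+\varrho}\ge\frac25\min\{1,\varrho\}.$$
The generalization error of this loss is therefore at least $\min\{1,\varrho\}/20$. Define $\ell(z,w)$ by substituting $\hat Y_t(w)$ for $Y_t$. Bounded convergence gives the claim for large $\Lambda$ and $A$. ∎

*Proof of Theorem 4.7.* Norms and inner products of functions of $z$ are those of $L^2(\mathcal D)$. The operator $K$ is positive semidefinite, has finite trace, and annihilates constants. We may assume that $r$ is at most its rank. Let $\Pi$ be the projection onto its top $r$ orthonormal eigenfunctions $\phi_1,\dots,\phi_r$, which have mean zero.

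Put $\psi_w=\ell(\cdot,w)-\mathbb E\ell(Z,w)$, so that $\|\psi_w\|\le\frac12$. Since LD is symmetric in the examples,
$$-\mathrm{EGE}=\mathbb E\,\frac1n\sum_i(\Pi\psi_{W_T})(Z_i)+\mathbb E\big((I-\Pi)\psi_{W_T}\big)(Z_1). \tag{12}$$
We have $\mathbb E\sum_{j\le r}(\frac1n\sum_i\phi_j(Z_i))^2=r/n$. By Cauchy–Schwarz, the first term of (12) is at most $\frac12\sqrt{r/n}$ in absolute value.

For the second term, work with the run $W^\circ$ and its noise $(\varepsilon_t)$. Define
$$a_t(z)=-\frac{\bar g(z,W_t^\circ)}{n\sqrt{\tau_t}},\qquad N_t(z)=\sum_{s<t}\langle a_s(z),\varepsilon_s\rangle,\qquad L_t(z)=\exp\Big(N_t(z)-\frac12\sum_{s<t}\|a_s(z)\|^2\Big).$$
Given $Z_2,\dots,Z_n$, the variable $L_T(z)$ is the density of the trajectory with $Z_1=z$ relative to that of $W^\circ$. The function $(I-\Pi)\psi_w$ has mean zero, so the second term of (12) equals
$$\mathbb E\langle L_T-1,(I-\Pi)\psi_{W_T^\circ}\rangle.$$
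Its absolute value is at most
$$\tfrac12\sqrt{\mathbb E\|(I-\Pi)N_T\|^2}+\tfrac12\sqrt{\mathbb E\|L_T-1-N_T\|^2}.$$
The covariance kernel of $N_T$ is $K$, so $\mathbb E\|(I-\Pi)N_T\|^2=\sum_{j>r}\nu_j$.

It remains to bound the last expectation. Fix $z$, and put $c_t=\Delta^2/(n^2\tau_t)$ and $u_t=\sum_{s<t}c_s$. Then $\|a_t\|^2\le c_t$, and induction gives $\mathbb EL_t^2\le e^{u_t}$. The martingale $L_t-1-N_t$ has increments
$$(L_t-1)\langle a_t,\varepsilon_t\rangle+L_t\big(e^{\langle a_t,\varepsilon_t\rangle-\|a_t\|^2/2}-1-\langle a_t,\varepsilon_t\rangle\big).$$
The two summands are conditionally centered and orthogonal. The second moment of the increment is therefore at most
$$(e^{u_t}-1)c_t+e^{u_t}(e^{c_t}-1-c_t)=e^{u_{t+1}}-e^{u_t}-c_t.$$
Summing over $t$ gives $e^{\Gamma^2}-1-\Gamma^2$, and integrating over $z$ completes the proof. ∎
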